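# UNKNOWN JUDGES, KNOWN PREDICTIONS: A SHARP CANDIDATE THRESHOLD FOR SMOOTH, SINGLE-PEAKED COMPARISON FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under comparison feedback, a world model proposes $K$ candidates, and a judge names the one closest to an outcome that the model never sees. The correctly specified likelihood of this answer requires the judge's distance, which is unavailable for human judges. How much do the answers determine without it? We study outcomes in a ball of $\mathbb R^D$ and unknown judges that may vary between queries and depend on the outcome. Each judge's dissimilarity is smooth, has the outcome as its only critical point, and has condition number at most $\kappa$ there. Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For fixed $\kappa>1$ and $K$ between a constant and $D-1$, we prove that the largest log-likelihood ratio between outcome laws with identical feedback is $Dq^K$, up to factors polynomial in $K$. Hence $(1+o(1))\log D/\log(1/q)$ candidates are necessary and sufficient for the win probabilities to determine every event's probability to a fixed relative accuracy. Below half this number, nearly disjoint laws can give identical feedback. We also give two finite-sample results. With $D+2$ candidates and $D\ge3$, an explicit estimator attains the minimax Wasserstein rate $N^{-1/(2D)}$ from $N$ queries. For quadratic judges, fixed $\kappa$ and fixed accuracy, constant-size banks recover the mean and covariance from polynomially many queries in $D$.

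## 1 INTRODUCTION

Comparison feedback promises to repair world models where demonstrations are scarce, because a person can often tell which of several predicted futures is most realistic (Bhamidipaty et al., 2026). Anonymous (2027) showed that the usual way of using such answers is unsound. Bradley–Terry training fits a biased law, and this bias can change a planner's action. Their *channel likelihood* removes the bias by scoring the set of outcomes that would have produced the observed winner, although it can still mis-rank predictors.

Computing that set requires the judge's distance. A programmatic oracle supplies it, but a person does not. People also weigh errors differently from one another, and which errors they notice depends on what happened. A candidate can therefore win often either because it is likely or because judges forgive its errors.

> **Research Question**
>
> When the judge's distance is unknown and may depend on the outcome, can comparisons still determine what the world does? If so, with how many candidates?

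We answer this question for smooth, single-peaked judges of condition number at most $\kappa$ on $D$-dimensional outcomes. A bank of $K$ candidates spans at most $K-1$ dimensions, and every query meets a new judge and a new outcome. One might therefore expect to need about $D$ candidates. Exact identification does need that many. For likelihoods accurate to a fixed $\varepsilon$, however, the threshold is

$$K=\frac{\log D}{\log(1/q)}+O(\log\log D),\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

where $\kappa>1$ is fixed. For large $\kappa$, the leading term is about $\frac12\sqrt\kappa\log D$.

The number $q$ is the convergence rate of conjugate gradients, and the proof explains why it appears. Win rates of nearby candidates measure outcome probability divided by the determinant of the judge's local metric. No judge is ever queried twice. Nevertheless, the population of answers determines the law of a Krylov sequence of that metric, and a Gaussian integral over such sequences restores the determinant. The matching lower bound uses two populations of judges, one built from rotations and one from orientation-reversing maps.

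Our contributions are twofold.

- We determine how much likelihood $K$-candidate feedback leaves undetermined under this class of judges, with matching exponential rates. Above the threshold, a bounded feedback loss on sampled banks approximates the prediction loss for all these judges at once.
- We give two explicit estimators that never use the judge's distance. One uses $D+2$ candidates and is rate-optimal for $D\ge3$. The other fits Gaussian world models under quadratic judges, with a bank size independent of $D$.

## 2 Related Work

**Comparison feedback.** Bhamidipaty et al. (2026) train world models from comparisons with a synthetic oracle. They name human labels and higher-dimensional observations as the main next steps. Anonymous (2027) analyze this feedback for finitely many outcomes and a known distance. We keep their nearest-candidate protocol, take outcomes to be continuous, and make the distance unknown.

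**Learning populations from choices.** With a known Euclidean distance, pairs identify the outcome law by the Cramér–Wold theorem. Merlo & de Paula (2017) identify the law of voters' ideal points under a shared weighted Euclidean distance. Canal et al. (2022) learn a shared Mahalanobis metric from order $D$ comparisons per user, and Wang et al. (2024) study what remains learnable with fewer. For linear utilities, Ge et al. (2026) show that two comparisons per voter identify the law of utility directions. The first step of our upper bound is a version of that fact. For unstructured preferences over $n$ items, Chierichetti et al. (2024) show that slates of size about $\sqrt n$ are needed. To our knowledge, no logarithmic threshold was known for unknown, outcome-dependent distances.

**Techniques.** Our volume computation follows the Kac–Rice method (Adler & Taylor, 2007). Writing a determinant as a Gaussian integral of a polynomial approximation comes from lattice field theory (Lüscher, 1994). Estimating quadratic forms from Krylov sequences is classical (Golub & Meurant, 2010). The scale $\sqrt\kappa\log D$ also arises in Gaussian sampling, where a single matrix is queried adaptively (Chewi et al., 2023). Our rate bounds use standard arguments for dyadic partitions (Weed & Bach, 2019) and communication constraints (Han et al., 2018).

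## 3 Problem Setup

We fix a context and drop it from the notation. The outcome $Y$ lies in the closed unit ball $B_1\subset\mathbb R^D$, with $D\ge2$. Candidates lie in $\Omega=B_2$ unless stated otherwise. Logarithms are natural.

**Judges.** A judge who sees the outcome $y$ assigns a dissimilarity $u(x)$ to each candidate $x$. Fix $L\ge\kappa>1$.

**Definition 3.1** (Smooth single-peaked judge)**.** *The class $\mathcal J$ consists of the functions $u\in C^2(\Omega)$ for which some $y\in B_1$ satisfies:*

1. *$u(y)=0$, $\nabla u(y)=0$, and $H:=\nabla^2u(y)$ obeys $I\preceq H\preceq\kappa I$;*
2. *$\nabla^2u$ is bounded by $L$ and $L$-Lipschitz on $\Omega$, in operator norm;*
3. *$|\nabla u(x)|\ge|x-y|/L$ on $\Omega$.*

Rescaling $u$ changes no answer, so the first condition only limits the condition number of $H$. The *quadratic* judges $\frac12(x-y)^\top H(x-y)$ belong to $\mathcal J$. So do perceptual dissimilarities $|\phi(x)-\phi(y)|^2$ for a smooth diffeomorphism $\phi$ of $\mathbb R^D$, after rescaling and for suitable $\kappa$ and $L$. Convexity is not required. We write $Q(v)=v^\top Hv$.

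**What the judge reveals.** A *population* is a Borel probability law $\mu$ on $\mathcal J$. It determines the law $p$ of the outcome $Y=y(u)$. In each query, the learner submits a bank $(x_1,\dots,x_K)$. A fresh $u\sim\mu$ is drawn, and the learner sees only the index that minimizes $u(x_i)$, with ties going to the first index. A single unknown dissimilarity $d$ is the special case $u=d(\cdot,Y)$.

**What remains undetermined.** Two populations are *$K$-equivalent* if they have the same win probabilities on almost every bank in $\Omega^K$.

**Definition 3.2** (Likelihood ambiguity)**.** *The ambiguity $\Delta_K$ is the least $\Delta\in[0,\infty]$ such that*

$$e^{-\Delta}p'(E)\le p(E)\le e^{\Delta}p'(E)$$

*for every Borel set $E$ and the outcome laws $p,p'$ of any two $K$-equivalent populations.*

A small ambiguity is a strong guarantee. Any population that explains the feedback then has an outcome law whose log-likelihood is within $\Delta_K$ of the truth at almost every outcome. If this holds in every context and rewards are nonnegative, every policy's value over $T$ transitions is correct within a factor $e^{T\Delta_K}$.

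## 4 What Feedback from an Unknown Judge Determines

> **Key Findings**
>
> - **Do few candidates determine the likelihood?** Yes, approximately. For judges in $\mathcal J$, the ambiguity decays at the exponential rate $q$ per candidate (Section 4.1).
> - **Can another method use fewer?** Not for the whole class. The rate $q$ and the factor $D$ are both attained by quadratic judges (Section 4.2).
> - **What do finitely many queries achieve?** With $D+2$ candidates and $D\ge3$, not knowing the judge leaves the minimax exponent unchanged (Section 4.3).

### 4.1 Sufficiency: Logarithmically Many Candidates Determine the Likelihood

**Theorem 4.1** (Upper bound)**.** *If $4\kappa Kq^{K-5}\le1$, then*

$$\Delta_K\le 3\kappa K\,D\,q^{K-5}.$$

*(Proof in Sections A.1–A.3.)*

The bound does not depend on $L$. It requires no density for $p$ and no independence between the judge and the outcome. In the proof, one candidate is a base point, two measure the direction of the judge's gradient, and one fixes the unknown scale of $u$. Every further pair simulates one multiplication by $H$.

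Identification also yields a loss that can be used with sampled candidates. Write $\operatorname{osc}f=\max f-\min f$.

**Corollary 4.2** (A loss that tracks prediction)**.** *Draw the $K$ candidates independently from a fixed positive density on $\Omega$. For every continuous $f$ on $B_1$ and every $\varepsilon>0$, there is a bounded function $\ell$ of the bank and the winner such that every population satisfies*

$$\big|\mathbb E\,\ell-\mathbb E f(Y)\big|\le\tfrac12\Delta_K\operatorname{osc}f+\varepsilon .$$

*(Proof in Section A.4.)*

Take $f=-\log r$ for a predictor with a positive continuous density $r$. The expected feedback loss then approximates the negative log-likelihood (NLL) of $r$, even when $r$ is far from the truth. Two predictors are ranked correctly whenever their NLL gap exceeds the sum of their error bounds. The corollary is an existence statement and does not bound the size of $\ell$.

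### 4.2 Necessity: Fewer Candidates Hide the Law

**Theorem 4.3** (Lower bound)**.** *Let $1\le K\le D-1$ and $k=K+1$. There are two populations of quadratic judges under which $(u(x_1),\dots,u(x_K))$ has the same law for every bank. Their outcome laws $p,p'$ witness*

$$\Delta_K\ge\frac{D\,q^{k}}{k},\qquad \mathrm{TV}(p,p')\ge1-2\exp\Big(-\frac{(1-q)^2Dq^{2k}}{36k^3}\Big).$$

*(Proof in Section B.)*

No number of adaptive queries separates these populations, even if judges report numerical scores for all candidates. The two theorems together locate the threshold.

**Corollary 4.4** (Sharp threshold)**.** *Fix $\kappa>1$ and $\varepsilon>0$, and let $D\to\infty$. The least $K$ with $\Delta_K\le\varepsilon$ is*

$$\frac{\log D}{\log(1/q)}+O(\log\log D).$$

*If $K\le c\log D/\log(1/q)$ for a fixed $c<\frac12$, then $K$-equivalent populations can have outcome laws at total variation distance $1-o(1)$.*

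*Proof.* Let $K_\pm$ be integers nearest to $(\log D\pm2\log\log D)/\log(1/q)$. At $K_+$, Theorem 4.1 applies and its bound tends to zero. The first bound of Theorem 4.3 decreases in $K$ and tends to infinity at $K_-$. For the last claim, $Dq^{2k}/k^3\to\infty$. ∎

### 4.3 Sample Cost: Explicit Estimators Need No Distance

With $D+2$ candidates, random signs cancel the judge's determinant. Fix the vertices $s_0,\dots,s_D$ of a regular simplex with $\sum_is_i=0$ and $\sum_is_is_i^\top=I$. Draw $X$ uniformly from $B_{3/2}$, and independently draw a uniform signed permutation matrix $\Pi$. Put

$$\Sigma=2I+\tfrac12(\Pi+\Pi^\top),\qquad v_i=\Sigma^{1/2}s_i .$$

For a small $h>0$, submit the bank $(X,X+hv_0,\dots,X+hv_D)$ and record

$$Z=\det\Pi\cdot\frac{2^DD!\operatorname{vol}(B_{3/2})}{h^D}\sqrt{\frac{\det\Sigma}{D+1}}\;\mathbf 1\{X\text{ wins}\}.\tag{1}$$

**Theorem 4.5** (Signed loss and optimal rate)**.** *For every population, every Lipschitz $f$ on $\Omega$, and all sufficiently small $h$,*

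$$\mathbb E[Zf(X)]=\mathbb Ef(Y)+O\big(h(\|f\|_\infty+\operatorname{Lip}f)\big).\tag{2}$$

*For $D\ge3$, $N$ such queries yield an estimator with $\mathbb E\,W_1(\hat p,p)=O(N^{-1/(2D)})$, where $W_1$ is the Wasserstein distance. The constants depend only on $D$ and $L$. Conversely, every adaptive learner with $N$ banks of size $K$ has worst-case expected error at least $c_D(NK)^{-1/(2D)}$ for some $c_D>0$, even if the judge is known to be Euclidean. (Proof in Sections C.1 and C.2.)*

When $\log r$ is Lipschitz, the feedback loss $-Z\log r(X)$ therefore has the NLL as its expectation, up to $O(h)$. The constants grow quickly with $D$. For Gaussian world models, which Bhamidipaty et al. (2026) use for continuous control, only two moments matter, and the dependence on $D$ can be polynomial.

**Proposition 4.6** (Two moments from small banks)**.** *Suppose that all judges are quadratic and that candidates may lie anywhere in $\mathbb R^D$. Let $0<\varepsilon\le\frac12$ and $m=\lceil\kappa\log(2\kappa/\varepsilon)\rceil$. With banks of size $O(m)$ and $(2\kappa D)^{O(m)}$ nonadaptive queries, one can estimate $\mathbb EY$ in Euclidean norm and $\mathbb EYY^\top$ in nuclear norm to within $\varepsilon$, with probability $0.9$. The implied constants are absolute. (Proof in Section C.3.)*

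These estimates give the NLL of every Gaussian predictor with mean in $B_1$ and covariance $S$ to within $\frac32\varepsilon\|S^{-1}\|$.

## 5 Conclusion

For smooth, single-peaked judges of bounded condition number, comparison feedback determines likelihoods without knowledge of the judge's distance. The ambiguity falls at the conjugate-gradient rate, so the required bank size is logarithmic in the dimension.

Several limits remain. Theorem 4.1 concerns exact win probabilities and gives no sample bound. Our class excludes nonsmooth distances such as $\ell_1$ and judges with several local minima, and our estimators need judges who can order very close candidates. The lower bound uses judges that vary between queries and correlate with the outcome, so a single shared metric may need fewer candidates. For total variation, our bounds locate the threshold only within a factor of two. We report no experiments.

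## References

R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.

Anonymous. Winning comparisons, losing predictions: Comparison feedback misleads world models. Under review at ICLR, 2027.

L. M. Bhamidipaty, M. Kochenderfer, and S. Ramamoorthy. RENEW: Towards learning world models and repairing model exploitation from preferences. arXiv:2607.14180, 2026.

G. Canal, B. Mason, R. K. Vinayak, and R. Nowak. One for all: Simultaneous metric and preference learning over multiple users. In *NeurIPS*, 2022.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. In *FOCS*, 2023.

F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. In *NeurIPS*, 2024.

L. Ge, D. Halpern, G. Kehne, and Y. Vorobeychik. Linear social choice with few queries: A moment-based approach. arXiv:2603.19510, 2026.

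G. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

Y. Han, A. Özgür, and T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. In *COLT*, 2018.

M. Lüscher. A new approach to the problem of dynamical quarks in numerical simulations of lattice QCD. *Nuclear Physics B*, 418, 1994.

A. Merlo and Á. de Paula. Identification and estimation of preference distributions when voters are ideological. *Review of Economic Studies*, 84:1238–1263, 2017.

Z. Wang, G. So, and R. K. Vinayak. Metric learning from limited pairwise preference comparisons. In *UAI*, 2024.

J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25, 2019.

## A Proofs for Sufficiency

### A.1 The Volume of a Small Winning Region

**Lemma A.1.** *Let $\Gamma\subseteq\mathbb R^D$ be a closed cone. Let $v_1,\dots,v_j$ be nonzero vectors with $\min_ig\cdot v_i\le-c|g|$ for all $g\in\Gamma$, where $c>0$. Define*

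$$S_h(u)=\{x\in B_{3/2}:\nabla u(x)\in\Gamma,\ u(x)\le u(x+hv_i)\ \forall i\},$$

$$G(H)=\{g\in\Gamma: g\cdot v_i+\tfrac12Q(v_i)\ge0\ \forall i\}.$$

*As $h\to0$, uniformly over $u\in\mathcal J$, the set $S_h(u)$ lies within distance $O(h)$ of $y$, and*

$$h^{-D}\operatorname{vol}S_h(u)=\frac{\operatorname{vol}G(H)}{\det H}+O(h).$$

*Proof.* Let $x\in S_h(u)$ and $g=\nabla u(x)$. Taylor's theorem gives $0\le h\,g\cdot v_i+Lh^2|v_i|^2/2$ for all $i$. Hence $|g|=O(h)$, and condition 3 gives $|x-y|=O(h)$. The hypothesis on $\Gamma$ also shows that $G(H)$ is uniformly bounded.

The ball of radius $1/(2L)$ around $y$ lies in $B_{3/2}$, and $\nabla^2u\succeq I/2$ on it. Thus $\nabla u$ maps its interior diffeomorphically onto a set containing all $g$ with $|g|<1/(4L)$. At points where $|g|=O(h)$,

$$u(x+hv_i)-u(x)=h\,g\cdot v_i+\tfrac12h^2Q(v_i)+O(h^3),\qquad \det\nabla^2u(x)=\det H+O(h).$$

Since $Q(v_i)\ge|v_i|^2>0$ and $\Gamma$ is a cone, some constant $c'$ satisfies

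$$h(1-c'h)\,G(H)\subseteq\nabla u(S_h(u))\subseteq h(1+c'h)\,G(H).$$

Changing variables from $x$ to $g$, with $\det H\ge1$, proves the claim. ∎

### A.2 From Winners to Quadratic Forms

The hypothesis of Theorem 4.1 forces $K\ge6$. Let $\mu,\mu'$ be $K$-equivalent and put $\xi=\mu-\mu'$. Fix a unit vector $e$ and a continuous function $f$ on $\mathbb R^D$. Define the normalized Hessian $A=H/Q(e)$. Let $\eta$ be the finite signed measure on matrices given by

$$\int\Phi(A)\,d\eta=\int\frac{f(Y)\,\Phi(A)}{\det A}\,d\xi .\tag{3}$$

**Lemma A.2.** *For all nonzero $z_1,\dots,z_{K-4}$, the image of $\eta$ under $A\mapsto(z_i^\top Az_i)_{i\le K-4}$ is zero.*

*Proof.* Put $j=K-3$.

**Step 1: two candidates reveal the gradient direction.** For positive integers $n,l$, consider the bank

$$(x,\ x+a/n,\ x+b/n,\ x+w_1/l,\ \dots,\ x+w_j/l).$$

There are countably many pairs $(n,l)$. So for almost every $(x,a,b,w)$, the two populations have equal win probabilities on all such banks that lie in $\Omega^K$.

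By Fubini's theorem, almost every $(x,w)$ with $x\in B_{3/2}$ has this property for almost every $(a,b)$. Fix such a pair, with $x$ not an atom of $p+p'$. Then $g=\nabla u(x)\ne0$ for $|\xi|$-almost every $u$. Fix $l\ge2\max_i|w_i|$, and define a signed measure on the unit sphere by

$$\omega(S)=\xi\{u:\ g/|g|\in S,\ u(x)\le u(x+w_i/l)\ \forall i\}.$$

For almost every $(a,b)$, both $g\cdot a$ and $g\cdot b$ are nonzero $|\xi|$-almost everywhere. Letting $n\to\infty$ and using dominated convergence gives

$$\omega\{\theta:\theta\cdot a>0,\ \theta\cdot b>0\}=0\quad\text{for almost every }(a,b).$$

Fix $a\neq0$ for which this holds for almost every $b$. Restrict $\omega$ to $\{\theta\cdot a>0\}$, and let $\omega_a$ be its image under the injective map $\theta\mapsto\theta/(\theta\cdot a)$. For almost every $(b,t)$,

$$\omega_a\{z:z\cdot b>t\}=\omega\{\theta\cdot a>0,\ \theta\cdot(b-ta)>0\}=0 .$$

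Almost every one-dimensional projection of $\omega_a$ therefore vanishes. Its Fourier transform is continuous, so $\omega_a=0$. These open hemispheres cover the sphere, and hence $\omega=0$.

**Step 2: the other candidates localize the outcome.** Let $S$ be a closed spherical cap on which $\theta\cdot w_i<0$ for all $i$, and let $\Gamma$ be the cone over $S$. Use the notation of Lemma A.1 with $v_i=w_i$. Multiplying $\omega(S)=0$ by $f(x)$ and integrating over $x$ gives, for almost every $w$ and all large $l$,

$$\int\Big(\int_{S_{1/l}(u)}f(x)\,dx\Big)d\xi(u)=0 .$$

Multiply by $l^D$ and let $l\to\infty$. Lemma A.1 gives $\int f(Y)\operatorname{vol}G(H)/\det H\,d\xi=0$. In polar coordinates,

$$\operatorname{vol}G(H)=\frac1D\int_S\min_i\Big(\frac{Q(w_i)}{2|\theta\cdot w_i|}\Big)^Dd\theta .$$

Shrinking $S$ to a point $\theta$ yields

$$\int\frac{f(Y)}{\det H}\min_i\Big(\frac{Q(w_i)}{|\theta\cdot w_i|}\Big)^Dd\xi=0 .$$

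The left side is continuous on the open set of pairs $(\theta,w)$ with all $\theta\cdot w_i<0$. It vanishes on a dense subset of that set, and hence on all of it.

Given nonzero $z_1,\dots,z_j$, choose $\theta$ orthogonal to none of them and put $w_i=-(\theta\cdot z_i)z_i$. Then $\theta\cdot w_i<0$ and $Q(w_i)/|\theta\cdot w_i|=Q(z_i)$. The resulting integrand is unchanged when $H$ is rescaled, so

$$\int\min_{i\le j}\,(z_i^\top Az_i)^D\,d\eta=0 .\tag{4}$$

**Step 3: minima determine the joint law.** Take $z_j=e$, so that $z_j^\top Az_j=1$. For $i<j$, put $V_i=(z_i^\top Az_i)^D$. For a vector $a$ with positive entries, define $F(a)=\eta\{V_i>a_i\ \forall i<j\}$. Rescaling the $z_i$ in (4) gives

$$0=\int\min\Big(1,\min_{i<j}\frac{V_i}{a_i}\Big)d\eta=\int_0^1F(sa)\,ds .$$

Replacing $a$ by $ta$ shows that $\int_0^tF(sa)\,ds=0$ for every $t>0$. The integrand is right-continuous in $s$, so $F(a)=0$. The vector $V$ lies in a compact subset of the open positive orthant, where upper orthants determine a signed measure. This proves the lemma. ∎

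### A.3 From Quadratic Forms to the Determinant

Let $m=2n$ be the largest even integer at most $K-4$. Then $m\ge\max(2,K-5)$.

**Lemma A.3** (Krylov sequences are identified)**.** *For every $w\in\mathbb R^D$ and every continuous $\Phi$,*

$$\int\Phi(w,Aw,\dots,A^nw)\,d\eta=0 .$$

*Proof.* First fix vectors $a_0,\dots,a_{n-1}$. Every linear functional of $(Aa_0,\dots,Aa_{n-1})$ equals $\operatorname{tr}(TA)$ for a symmetric $T$ of rank at most $2n$. By the spectral theorem, it is a linear combination of at most $K-4$ quadratic forms $z^\top Az$. Lemma A.2 gives $\int e^{i\operatorname{tr}(TA)}d\eta=0$. Hence the image of $\eta$ under $A\mapsto(Aa_0,\dots,Aa_{n-1})$ is zero.

Now set $a_0=w$, and let $a_{i+1}$ be $Aa_i$ rounded to a grid of mesh $\gamma$. Since $\|A\|\le\kappa$, the sequence $(a_1,\dots,a_n)$ takes finitely many values. The event that it takes one specified value is a Borel condition on the products of $A$ with $n$ *fixed* vectors. By the first paragraph, $\eta$ assigns this event the value zero. Thus $\int\Phi(a_0,\dots,a_n)\,d\eta=0$. As $\gamma\to0$, each $a_i$ converges to $A^iw$ uniformly in $A$, which proves the claim. ∎

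**Lemma A.4** (One-sided approximation)**.** *Let $\delta=2(1+m\kappa)q^m$. There is a polynomial $P$ of degree at most $m-1$ with $\lambda^2P(\lambda)\le1+\delta$ for all $\lambda>0$ and $\lambda^2P(\lambda)\ge1-\delta$ on $[1,\kappa]$.*

*Proof.* With $T_m$ the Chebyshev polynomial, put

$$\tau(\lambda)=T_m\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big)\Big/\,T_m\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

The denominator is $(q^m+q^{-m})/2$, so $|\tau|\le2q^m$ on $[1,\kappa]$. Because $m$ is even, $\tau$ is positive outside this interval. Also $\tau(0)=1$, and all $m$ roots lie in $[1,\kappa]$. Hence $s=-\tau'(0)$, the sum of the reciprocal roots, lies in $(0,m]$.

Let $R(\lambda)=(1+s\lambda)\tau(\lambda)$. Then $R(0)=1$ and $R'(0)=0$. Moreover, $|R|\le\delta$ on $[1,\kappa]$ and $R\ge-\delta$ on $(0,\infty)$. Take $P=(1-R)/\lambda^2$. ∎

*Proof of Theorem 4.1.* We have $\delta\le2\kappa Kq^{K-5}\le\frac12$. Define

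$$N_A(w)=\max_{1\le t\le\kappa}t^2\,w^\top P(tA)\,w .$$

The maximum handles the unknown scale of $H$. By Lemma A.4, every $t$ gives a value at most $(1+\delta)|A^{-1}w|^2$. For $t=Q(e)$, the matrix $tA=H$ has its spectrum in $[1,\kappa]$, so this $t$ gives at least $(1-\delta)|A^{-1}w|^2$.

Put $\Psi(A)=\int e^{-\pi N_A(w)}dw$. Since $\int e^{-\pi|A^{-1}w|^2}dw=\det A$,

$$(1+\delta)^{-D/2}\le\frac{\Psi(A)}{\det A}\le(1-\delta)^{-D/2}.\tag{5}$$

For $i\le m-1$, we have $w^\top A^iw=\langle A^{\lfloor i/2\rfloor}w,A^{\lceil i/2\rceil}w\rangle$. So $N_A(w)$ is a continuous function of $(w,Aw,\dots,A^nw)$. Lemma A.3 and Fubini's theorem give $\int\Psi\,d\eta=0$. By (3), this says

$$\mathbb E_\mu\Big[f(Y)\frac{\Psi(A)}{\det A}\Big]=\mathbb E_{\mu'}\Big[f(Y)\frac{\Psi(A)}{\det A}\Big].$$

For every continuous $f\ge0$, (5) now gives

$$\int f\,dp\le\Big(\frac{1+\delta}{1-\delta}\Big)^{D/2}\int f\,dp'.$$

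By regularity, the same inequality holds for indicators of Borel sets. It also holds with $p$ and $p'$ exchanged. Therefore

$$\Delta_K\le\frac D2\log\frac{1+\delta}{1-\delta}\le\frac32D\delta\le3\kappa KDq^{K-5}.\qquad∎$$

### A.4 Existence of a Feedback Loss

*Proof of Corollary 4.2.* By the Arzelà–Ascoli theorem, $\mathcal J$ is compact in $C^2(\Omega)$. Condition 3 makes $u\mapsto y(u)$ continuous. It also implies that the level sets of each $u$ are Lebesgue-null, so almost no bank has a tie.

Consider the losses $\ell=c+\psi(x_1,\dots,x_K)\mathbf 1\{x_1\text{ wins}\}$, with $c$ constant and $\psi$ bounded and measurable. By dominated convergence, the functions $u\mapsto\mathbb E[\ell\mid u]$ form a linear subspace $\mathcal S$ of $C(\mathcal J)$. By the Hahn–Banach and Riesz theorems, the uniform distance from $f(y(\cdot))$ to $\mathcal S$ is the supremum of $\int f(Y)\,d\xi$ over signed measures $\xi$ of norm at most one that annihilate $\mathcal S$.

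Such a $\xi$ has total mass zero. Hence $\xi=t(\mu-\mu')$ for two populations and some $0\le t\le\frac12$. If $t>0$, their first-position win probabilities agree on almost every bank. Ties are null, so permuting the bank shows that they are $K$-equivalent. Then $\mathrm{TV}(p,p')\le1-e^{-\Delta_K}\le\Delta_K$, and the distance is at most $\frac12\Delta_K\operatorname{osc}f$. Choose an element of $\mathcal S$ that attains this distance to within $\varepsilon$. ∎

## B Proofs for Necessity

### B.1 Two Identities for Orthogonal Matrices

Let $U$ be Haar-distributed on the orthogonal group $\mathrm O(k)$. Write $\mathbb E_\pm$ for expectation given $\det U=\pm1$, so that $\mathbb E_\pm F=\mathbb E[(1\pm\det U)F]$.

**Lemma B.1.** *For $0<q<1$,*

$$\mathbb E_\pm\det(I-qU)=1\pm(-q)^k,\qquad\big|\mathbb E[\det U\cdot\operatorname{tr}(I-qU)^{-1}]\big|\ge q^k .$$

*Proof.* Let $\sigma_c$ be the sum of the principal $c\times c$ minors of $U$, so that $\det(I-tU)=\sum_c(-t)^c\sigma_c$. Since $U^{-1}=U^\top$, we have $\sigma_c\det U=\sigma_{k-c}$. Negating a column preserves Haar measure, so $\mathbb E\sigma_c=0$ for $c\ge1$. Thus $\mathbb E\det(I-qU)=1$ and $\mathbb E[\det U\det(I-qU)]=(-q)^k$, which proves the first identity.

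For the second, use

$$\frac1{\det(I-qU)}=\int e^{-\pi|z-qUz|^2}dz .$$

Fix $z\neq0$, and compute $\sigma_c$ in an orthonormal basis whose first vector is parallel to $z$. For $c\ge2$, each principal minor uses a column other than the first. Negating that column negates the minor and preserves $Uz$. Hence $\mathbb E[\sigma_c/\det(I-qU)]=0$ for $c\ge2$. It follows that

$$F(t):=\mathbb E\Big[\det U\,\frac{\det(I-tU)}{\det(I-qU)}\Big]=\alpha(-t)^k+\beta(-t)^{k-1},\qquad\alpha=\mathbb E\frac1{\det(I-qU)},$$

for some $\beta$. Jensen's inequality gives $\alpha\ge1$. Since $F(q)=\mathbb E\det U=0$, we have $\beta=q\alpha$, and so $|F'(q)|=\alpha q^{k-1}$. Differentiating the definition of $F$ gives

$$F'(q)=-\mathbb E\big[\det U\cdot\operatorname{tr}\big(U(I-qU)^{-1}\big)\big].$$

The claim follows from $(I-qU)^{-1}=I+qU(I-qU)^{-1}$. ∎

### B.2 The Two Populations

*Proof of Theorem 4.3.* **One block.** Fix a unit vector $e\in\mathbb R^k$. Draw $b$ uniformly from the ball of radius $2$ around $e$, independently of $U$, and set

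$$u(x)=\frac{|x-qUx-b|^2}{2(1-q)^2},\qquad Y=(I-qU)^{-1}b .$$

This judge is quadratic. Its Hessian has spectrum in $[1,(1+q)^2/(1-q)^2]=[1,\kappa]$, and $|Y|\le3/(1-q)$. The two populations condition on $\det U=+1$ and on $\det U=-1$.

Any $K=k-1$ points of $\mathbb R^k$ lie in a linear hyperplane. Let $M$ be the reflection in it. The map $U\mapsto UM$ exchanges the two conditional laws and preserves every $Ux_i$. Hence $(u(x_1),\dots,u(x_K))$ has the same law in both populations.

The outcome laws differ in two ways. First, if $|y|\le\frac12$, then $(I-qU)y$ lies in the support of $b$. On this ball, the density of $Y$ is therefore a common constant times $\mathbb E_\pm\det(I-qU)=1\pm(-q)^k$. Second, invariance under conjugation gives

$$\mathbb E_\pm[e\cdot Y]=\tfrac1k\,\mathbb E_\pm\operatorname{tr}(I-qU)^{-1}.$$

By Lemma B.1, these two means differ by at least $2q^k/k$.

**Many blocks.** Split the coordinates into $B=\lfloor D/k\rfloor\ge D/(2k)$ blocks of size $k$. Sum independent judges on the blocks, all with the same sign of $\det U$, and add $x_i^2/2$ for each remaining coordinate. The score vector of any bank still has the same law under both signs. Replacing $u(x)$ by $u(Rx)/R^2$ for a large constant $R$ moves all outcomes into $B_1$. This changes neither the Hessians nor the quantities bounded below, so we compute before rescaling.

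Consider the event that every block of $Y$ has norm at most $\frac12$. Its two probabilities have a log-ratio of magnitude

$$B\log\frac{1+q^k}{1-q^k}\ge2Bq^k\ge\frac{Dq^k}{k}.$$

For total variation, average $e\cdot Y$ over the blocks and compare the result with the midpoint of the two means. By Hoeffding's inequality, this test errs under either population with probability at most $\exp(-B(1-q)^2q^{2k}/(18k^2))$. Substituting $B\ge D/(2k)$ completes the proof. ∎

## C Proofs for Finite Samples

### C.1 The Signed Loss

Apply Lemma A.1 with $\Gamma=\mathbb R^D$ and $v_0,\dots,v_D$. Since $I\preceq\Sigma\preceq3I$, these vectors span $\mathbb R^D$. They also sum to zero, so the hypothesis holds. There are only finitely many choices of $\Pi$, so the error terms are uniform.

The quantities $g\cdot v_i+\frac12Q(v_i)$, for $0\le i\le D$, sum to $\frac12\operatorname{tr}(H\Sigma)$. Use the last $D$ of them as coordinates. The Jacobian is $|\det(v_1,\dots,v_D)|=\sqrt{\det\Sigma/(D+1)}$, and $G(H)$ becomes a standard simplex. Hence

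$$\operatorname{vol}G(H)=\frac{(\operatorname{tr}H\Sigma)^D}{2^DD!}\sqrt{\frac{D+1}{\det\Sigma}} .$$

By (1) and Lemma A.1,

$$\mathbb E[Zf(X)\mid u]=f(Y)\,\frac{\mathbb E_\Pi[\det\Pi\,(\operatorname{tr}H\Sigma)^D]}{\det H}+O\big(h(\|f\|_\infty+\operatorname{Lip}f)\big).$$

Let $\Pi$ have permutation $\pi$ and signs $\epsilon_i$. Then

$$\det\Pi=\operatorname{sgn}\pi\prod_i\epsilon_i,\qquad \operatorname{tr}H\Sigma=2\operatorname{tr}H+\sum_i\epsilon_iH_{i\pi(i)}.$$

Averaging over the signs keeps only the terms of the $D$th power that contain each $\epsilon_i$ exactly once. These give $D!\operatorname{sgn}\pi\prod_iH_{i\pi(i)}$. Averaging over $\pi$ gives $\det H$, which proves (2). Lemma A.1 also gives $\mathbb E|Z|=O(1)$ and $\mathbb EZ^2=O(h^{-D})$.

### C.2 The Minimax Rate

**Upper bound.** Take $h=N^{-1/(2D)}$; bounded $N$ is absorbed in the constant. Let $\hat\nu=N^{-1}\sum_tZ_t\delta_{X_t}$. For a signed measure $\zeta$, let $\|\zeta\|$ be the supremum of $\int f\,d\zeta$ over $1$-Lipschitz $f$ with $f(0)=0$. By (2), $\|\mathbb E\hat\nu-p\|=O(h)$.

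Partition $[-2,2]^D$ dyadically down to a level $J$ with $2^{-J}\asymp h$. Telescoping the values of $f$ at cube centers gives

$$\|\zeta\|=O\Big(2^{-J}|\zeta|(\mathbb R^D)+\sum_{l=0}^J2^{-l}\sum_{E\text{ of level }l}|\zeta(E)|\Big).$$

Take $\zeta=\hat\nu-\mathbb E\hat\nu$. The first term has expectation $O(h)$. By Cauchy–Schwarz, the inner sum has expectation at most $(2^{lD}\mathbb EZ^2/N)^{1/2}$. For $D\ge3$, the last level dominates, and the double sum has expectation $O(h^{1-D/2}(Nh^D)^{-1/2})=O(h)$. Let $\hat p$ be a probability law on $B_1$ nearest to $\hat\nu$. Then $W_1(\hat p,p)\le2\|\hat\nu-p\|$, whose expectation is $O(h)$.

**Lower bound.** Let $M=\lceil\sqrt{2NK}\rceil$. Choose $2M$ points $a_i,b_i\in B_1$ at mutual distances at least $\rho$, where $\rho$ is of order $M^{-1/D}$. For $z\in\{\pm1\}^M$, put

$$p_z(a_i)=\frac{2+z_i}{4M},\qquad p_z(b_i)=\frac{2-z_i}{4M}.$$

A bank partitions these points into at most $K$ cells. A cell with $n\ge1$ points has mass at least $n/(4M)$ under every $p_z$. Flipping $z_i$ changes its mass for at most $n$ indices $i$, each time by $1/(2M)$. Summed over $i$, the $\chi^2$ divergences between the answer laws before and after a flip are therefore at most $K/M$.

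By the chain rule, the Kullback–Leibler divergences between full transcripts average at most $NK/M^2\le\frac12$ over $i$. By Pinsker's inequality, their total variation distances average at most $\frac12$. For uniform $z$, every estimate $\hat z$ thus has at least $M/4$ wrong coordinates in expectation.

Given $\hat p$, choose $p_{\hat z}$ nearest to it. Each wrong coordinate adds $1/(2M)$ to $\mathrm{TV}(p_{\hat z},p_z)$. Hence

$$\mathbb EW_1(\hat p,p_z)\ge\tfrac12\,\mathbb EW_1(p_{\hat z},p_z)\ge\tfrac\rho2\,\mathbb E\,\mathrm{TV}(p_{\hat z},p_z)\ge\tfrac{\rho}{16}.$$

This completes the proof of Theorem 4.5. ∎

### C.3 Two Moments under Quadratic Judges

*Proof of Proposition 4.6.* Fix a unit vector $e$ and the base point $x=2\kappa e$. Put $g=H(x-Y)$ and $\gamma=g\cdot e$. Then $|g|\le3\kappa^2$ and $\kappa\le\gamma\le3\kappa^2$. For $|w-e|\le1/(6\kappa)$, we have $|g\cdot w-\gamma|\le\gamma/2$. Hence both

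$$\alpha_w=\frac{Q(w)}{g\cdot w},\qquad\beta_w=\frac{g\cdot w}{\gamma}$$

lie in $[0,3]$.

**Monomials.** Draw $s$ uniformly from $(0,3)$. The point $x$ beats $x-(2/s)w$ exactly when $s\le\alpha_w$, which has probability $\alpha_w/3$. It beats $x+h(w-se)$ exactly when $\gamma(\beta_w-s)+\frac h2Q(w-se)\ge0$, which has probability $\beta_w/3+O(h)$.

Given a monomial of degree $j$ in these variables, use one such candidate per factor, with independent values of $s$. Conditional on the judge, the $j$ comparisons are independent. So $3^j\mathbf 1\{x\text{ wins}\}$ estimates the expectation of the monomial from one bank of size $j+1$. Its bias tends to zero uniformly as $h\to0$.

**Polynomials.** Let $B=H/\gamma$ and $t=1/(12\kappa)$, and write $b(w)=w^\top Bw=\alpha_w\beta_w$. With $e_i$ the coordinate vectors,

$$B_{ij}=\frac{b(e+te_i+te_j)-b(e+te_i)-b(e+te_j)+b(e)}{2t^2},\qquad\frac{g_i}{\gamma}=\frac{\beta_{e+te_i}-1}{t}.$$

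The spectrum of $B$ lies in $[1/(3\kappa^2),1]$, and $Y=x-B^{-1}g/\gamma$. The Chebyshev polynomial of this interval, normalized to equal one at zero, gives a polynomial $P$ of degree $O(m)$ with $|1-\lambda P(\lambda)|\le\varepsilon/(30\kappa)$ on the interval. The absolute values of its coefficients sum to $2^{O(m)}$.

Put $\tilde Y=x-P(B)g/\gamma$. Since $|x-Y|\le3\kappa$, we have $|\tilde Y-Y|\le\varepsilon/10$. The nuclear norm of $\tilde Y\tilde Y^\top-YY^\top$ is then at most $3\varepsilon/10$.

Each entry of $\tilde Y$ and $\tilde Y\tilde Y^\top$ is a known polynomial of degree $O(m)$ in the variables $\alpha_w,\beta_w$, with absolute coefficient sum $(2\kappa D)^{O(m)}$. Sample a monomial in proportion to the absolute value of its coefficient, query its bank, and reweight by the coefficient's sign and the absolute sum. The resulting estimator is bounded by $(2\kappa D)^{O(m)}$, and its bias is at most $\varepsilon/(4D^2)$ for small $h$. By Hoeffding's inequality and a union bound, $(2\kappa D)^{O(m)}$ queries estimate the expectations of all entries to within $\varepsilon/(2D^2)$ with probability $0.9$. The total error is at most $\varepsilon$ in both norms. ∎
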